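# THE LIMITS OF IMPROVEMENT IN THE ESTIMATION OF NORMAL MEANS UNDER INCREASING WEIGHTS

Claude

*Autonomous unpublished manuscript*

The means of $p$ independent normal variables of unit variance are estimated under the loss $\sum v(\theta_i)(\theta_i-a_i)^2/\sum v(\theta_i)$. The usual estimator has risk 1, and Brown (1980) improved on it when $v(t)=e^{rt}$. We determine how far this improvement can be carried in two respects.

First, for $p\ge3$ a single explicit estimator improves for all positive nondecreasing $v$. It lowers the total risk of the $k$ largest means, for every $k$ and every $\theta$.

Second, we find, as $p\to\infty$, the least risk at the origin among estimators whose risk never exceeds 1. For fixed $r>0$ it is $\exp\{-(1+o(1))(\log p)^2/(2r^2)\}$. When $r$ is a positive multiple of $(\log p)^{1/2}$ it decays polynomially, with an exponent whose three regimes come from the detection boundary for sparse normal mixtures. When $r$ is a positive multiple of $\log p$ it has a positive limit, given by a one-dimensional problem. If the risk bound is required for all nondecreasing weights at once, the limit is a constant in $[1/e,1/2)$.

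*AMS subject classification.* Primary 62C20, 62C15; secondary 62F10.

*Key words and phrases.* Berger's phenomenon, weighted loss, Stein estimation, detection boundary.

## 1. Introduction

Berger (1980) found that parameter-dependent weights on the coordinate losses can change both the dimension in which a standard estimator becomes inadmissible and the direction in which it should be corrected. Brown (1980, Example 1) produced both effects for normal means with the weight $e^{rt}$. His improved estimator depends on $r$, and he pointed out that the range obtained for its constant rests on crude inequalities.

This suggests two questions. Must the weight be known in order to improve? How large can the improvement be if all estimators are allowed? Section 2 shows that for $p\ge 3$ it is enough to know that the weight is nondecreasing. Section 3 gives a lower bound for the risk at the origin of any improved estimator, and Section 4 attains it as $p\to\infty$.

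*The problem.* Let $X_i\sim N(\theta_i,1)$, $i=1,\dots,p$, be independent. For a positive function $v$ the loss is

$$L_v(\theta,a)=\Big(\sum v(\theta_i)\Big)^{-1}\sum v(\theta_i)(\theta_i-a_i)^2. \tag{1}$$

By convexity only nonrandomized estimators need be considered. Write $R_i(\theta,\delta)=E_\theta(\delta_i-\theta_i)^2$. We call $\delta$ *$v$-minimax* if it is at least as good as $\delta_0(x)=x$, that is, if

$$\sum v(\theta_i)\big(R_i(\theta,\delta)-1\big)\le0\qquad\text{for all }\theta. \tag{2}$$

The risk at the origin is $\bar R(\delta)=p^{-1}\sum R_i(0,\delta)$, whatever the weight. Let $\rho_p(r)$ be the infimum of $\bar R(\delta)$ over the estimators which are $v$-minimax for $v(t)=e^{rt}$. Let $\rho_p^\uparrow$ be the infimum over those which are $v$-minimax for every nondecreasing $v$. By translation, any point with equal coordinates gives the same infima. By reflection, it suffices to treat $r>0$.

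Brown's estimator is

$$\delta_i'(x)=x_i+A\,\frac{e^{-rx_i}}{\sum_j e^{-rx_j}},\qquad 0<A<2r(p-1)e^{-3r^2}. \tag{3}$$

The correction has divergence at least $-Ar$. Stein's (1981) identity therefore gives $\bar R(\delta')>1-4r^2e^{-3r^2}>1/2$ for all $p$ and $r$, and the gain disappears rapidly as $r$ grows. Theorem 2 below shows that for fixed $r$ the best possible value tends to zero faster than any power of $p$. It cannot be exponentially small in $p$, as it is for $r=0$ with the positive-part James–Stein estimator with constant $2(p-2)$.

*Earlier work.* Domination under a class of losses was studied by Brown (1975) for unspecified constant weights, and by Hwang (1985) for nondecreasing functions of the Euclidean error. In (1) the weights follow the unknown means, and their ratios may be unbounded. When the order of the means is known, isotonic regression improves every coordinate (Lee (1981)). Here the order is unknown.

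Minimizing risk at a point under a bound on the maximum risk goes back to Hodges and Lehmann (1952) and Bickel (1983). The change of measure in our lower bound is of the kind used by Brown and Low (1996). The detection boundary is due to Ingster (1997) and Donoho and Jin (2004), and the counting test in Section 4 is a variant of the latter authors' higher criticism. We know of no earlier determination of the best attainable improvement under Brown's exponential weights.

## 2. One estimator for all nondecreasing weights

Let $x_i^-=\max(-x_i,0)$, let $N$ be the number of negative coordinates of $x$, and let $S=\sum(x_i^-)^2$. Define

$$\delta_i^\uparrow(x)=x_i+\frac{(N-2)\,x_i^-}{S}\quad\text{if }N\ge3,\qquad \delta^\uparrow(x)=x\quad\text{if }N\le2. \tag{4}$$

**THEOREM 1.** *Let $p\ge3$ and $\theta\in R^p$. If $w_1,\dots,w_p\ge0$ satisfy $(w_i-w_j)(\theta_i-\theta_j)\ge0$ for all $i,j$, then*

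$$\sum w_i\big(R_i(\theta,\delta^\uparrow)-1\big)\le-E_\theta\Big[1_{\{N\ge3\}}\frac{(N-2)^2}{NS}\sum_{i:X_i<0}w_i\Big]. \tag{5}$$

*In particular $\delta^\uparrow$ has risk less than 1 everywhere under (1), for every nondecreasing $v$. For every $k\le p$, its total mean squared error on the $k$ largest means is less than $k$.*

PROOF. Put $\gamma=\delta^\uparrow-x$. With the other coordinates fixed, $\gamma_i$ is a bounded Lipschitz function of $x_i$. Stein's identity gives $R_i-1=E_\theta D_i$, where $D_i=2\,\partial\gamma_i/\partial x_i+\gamma_i^2$. This vanishes unless $x_i<0$ and $N\ge3$, and in that case

$$D_i=\frac{N-2}{S}\Big(\frac{(N+2)x_i^2}{S}-2\Big)=-\frac{(N-2)^2}{NS}+\frac{N^2-4}{NS^2}\sum_{j:x_j<0}(x_i^2-x_j^2). \tag{6}$$

All these terms are integrable. Indeed they are $O(1/S)$, and on $\{N\ge3\}$ we have $1/S\le\sum_{i<j<k}(x_i^2+x_j^2+x_k^2)^{-1}$.

By (6), the left side of (5) equals the right side plus $\sum_{i<j}(w_i-w_j)E_\theta H_{ij}$, where

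$$H_{ij}(x)=1_{\{x_i<0,\ x_j<0,\ N\ge3\}}\,\frac{N^2-4}{NS^2}\,(x_i^2-x_j^2).$$

The function $H_{ij}$ changes sign when $x_i$ and $x_j$ are exchanged, and it is nonpositive where $x_i>x_j$. The exchange multiplies the density of $X$ by $e^{-(\theta_i-\theta_j)(x_i-x_j)}$. Thus

$$E_\theta H_{ij}=E_\theta\Big[1_{\{X_i>X_j\}}H_{ij}(X)\big(1-e^{-(\theta_i-\theta_j)(X_i-X_j)}\big)\Big].$$

This is nonpositive if $\theta_i>\theta_j$, zero if $\theta_i=\theta_j$, and nonnegative if $\theta_i<\theta_j$. Hence $(w_i-w_j)E_\theta H_{ij}\le0$, which proves (5).

The right side of (5) is negative unless $w=0$. For the last two assertions take $w_i=v(\theta_i)$, or let $w$ be the indicator of the $k$ largest means, with ties broken arbitrarily. □

*The limits of Theorem 1.* The condition $p\ge3$ is necessary. An estimator satisfying (2) for all the weights $e^{rt}$, $r>0$, also satisfies it for $v\equiv1$. For $p\le2$ it then equals $\delta_0$ almost everywhere, by Stein (1956) and strict convexity.

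The direction of monotonicity must also be known. Let $\mathbf e_i$ be the $i$th coordinate vector. At $\theta=t\mathbf e_i$, (2) gives

$$e^{rt}\big(R_i(t\mathbf e_i,\delta)-1\big)\le p-1. \tag{7}$$

If this holds for all real $r$, then $R_i(t\mathbf e_i,\delta)\le1$ for $t\ne0$, and for $t=0$ by Fatou's lemma. On this line $X_i$ is sufficient and admissible, so strict convexity forces $\delta_i=x_i$ almost everywhere.

*Relation to earlier estimators.* The functional form in (4) is familiar. Corrections whose constant counts the active coordinates occur in Peng (1975) for Poisson means, and in Chang (1982) and Sengupta and Sen (1991) for normal means restricted to an orthant. The exchange argument is standard in ranking problems; see Eaton (1967). What is new is the simultaneous inequality (5), which is also needed for the last step of Section 4.

At $\theta=0$ the conditional law of $S$ given $N$ is $\chi^2_N$. Hence $\bar R(\delta^\uparrow)=1-E_0(N-2)^+/p\to1/2$. We show next that this value can be lowered for large $p$, but not below $1/e$, if all nondecreasing weights are to be covered.

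## 3. The least risk at the origin

Throughout, $p\ge 2$, $\ell=\log p$ and $\lambda=(2\ell)^{1/2}$. Define

$$\tau_p(r)=\begin{cases}\ell/r,&0<r\le\lambda/2,\\ 2(\lambda-r),&\lambda/2\le r\le3\lambda/4,\\ r-(r^2-\ell)^{1/2},&r\ge3\lambda/4.\end{cases} \tag{8}$$

For a single observation $Z\sim N(t,1)$ write $R^*(t,d)=E_t(d(Z)-t)^2$. For $s\ge0$ put

$$\kappa(s)=\inf\{R^*(0,d):R^*(t,d)\le1\text{ for all }t\ge s\}. \tag{9}$$

**THEOREM 2.** *Let $p\to\infty$, and let $r_p$ be a sequence with $\inf r_p>0$.*

(a) *If $r_p=o(\log p)$, then $\log\rho_p(r_p)\sim-\tau_p(r_p)^2/2$.*

(b) *If $(\log p)/(2r_p)\to s\in[0,\infty)$, then $\rho_p(r_p)\to\kappa(s)>0$.*

(c) *For every $p$, $\rho_p^\uparrow\ge\kappa(0)$. Moreover $\rho_p^\uparrow\to\kappa(0)$, and $1/e\le\kappa(0)<1/2$.*

For fixed $r$, part (a) gives $\log\rho_p(r)\sim-(\log p)^2/(2r^2)$. For $r=b(2\log p)^{1/2}$ it gives $\rho_p(r)=p^{-J(b)+o(1)}$, where

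$$J(b)=\begin{cases}1/(4b^2),&0<b\le1/2,\\ 4(1-b)^2,&1/2\le b\le3/4,\\ \big(b-(b^2-\tfrac12)^{1/2}\big)^2,&b\ge3/4.\end{cases}$$

*Motivation for the lower bound.* For $t\ge0$ let

$$n(t)=p^{h(t/\lambda)},\qquad h(u)=\begin{cases}\tfrac12-u^2,&0\le u\le\tfrac12,\\ (1-u)^2,&\tfrac12\le u\le1,\\ 0,&u\ge1.\end{cases} \tag{10}$$

This is the detection boundary. Up to a factor $p^{o(1)}$, it is the number of means that must be moved from 0 to $t$, at unknown positions, before the change can be detected.

A group of $n(t)$ such means has total weight $n(t)e^{rt}$. If this is much larger than $p$, no gain on the remaining coordinates can pay for an excess risk on the group. The estimator of one coordinate cannot learn from the other observations whether the group is present. At the origin it must therefore behave like a one-dimensional rule with risk at most 1 at $t$. The number $\tau_p(r)$ is the level at which this constraint begins.

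Three lemmas make this precise. We write $\phi,\Phi$ for the standard normal density and distribution function, and $\Lambda_t(z)=e^{tz-t^2/2}$. We often use $2\Phi(-y)\le e^{-y^2/2}$ for $y\ge0$.

**LEMMA 1.** *For $s\ge0$, $\ \sup_{t>s}t^2e^{-t^2}\le\kappa(s)\le\kappa(0)<1/2$.*

PROOF. Let $d$ satisfy the constraint in (9), and let $b$ be its bias. As in Hodges and Lehmann (1951), the information inequality gives $b^2+(1+b')^2\le1$ on $(s,\infty)$. Thus $|b|\le1$ and $b'\le-b^2/2$ there. A negative value of $b$ would force $b\to-\infty$, so $b\ge0$. For $t>s$ the Cauchy–Schwarz inequality now gives

$$t^2\le\big(E_0[\Lambda_t(Z)d(Z)]\big)^2\le e^{t^2}R^*(0,d).$$

Clearly $\kappa(s)\le\kappa(0)$. For the last inequality we perturb $z^+=\max(z,0)$; compare Shao and Strawderman (1996). Its risk is continuous, is less than 1 on $[0,\infty)$, and equals $1/2$ at 0. Let $k=1_{(2,3]}-1_{(0,2]}$ and $0<\varepsilon\le1$. Adding $\varepsilon k$ to $z^+$ changes the risk by

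$$2\varepsilon E_t[(Z-t)k(Z)]+\varepsilon^2E_tk^2(Z)\le\varepsilon\big[(2t+1)P_t(0<Z\le2)-(2t-7)P_t(2<Z\le3)\big].$$

The right side is negative for all $t$ beyond some $T$ which does not depend on $\varepsilon$. On $[0,T]$ the risk stays below 1 if $\varepsilon$ is small. Finally, $E_0[Zk(Z)]=-\phi(0)+2\phi(2)-\phi(3)<0$, so for small $\varepsilon$ the risk at 0 is below $1/2$. □

**LEMMA 2.** *Let $\tau=\tau_p(r)$ and $0<\eta<1$. Then $\ell/2\le r\tau\le\ell$, and*

$$n(t)e^{rt}\le p^{1-\eta/6}\ \text{ for }0<t\le(1-\eta)\tau,\qquad n(t)e^{rt}\ge p^{1+\eta/8}\ \text{ for }t\ge(1+\eta)\tau. \tag{11}$$

PROOF. Put $\beta(u)=(1-h(u))/(2u)$. On the three intervals in (10) this continuous function equals $1/(4u)+u/2$, $1-u/2$ and $1/(2u)$. Formula (8) says that $u_*=\tau/\lambda$ solves $\beta(u_*)=r/\lambda$. Hence $r\tau=(1-h(u_*))\ell$, which gives the first assertion. With $u=t/\lambda$,

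$$\log_p\big(n(t)e^{rt}\big)-1=(1-h(u))\Big(\frac{\beta(u_*)}{\beta(u)}-1\Big).$$

On the three intervals $-u\beta'(u)/\beta(u)$ equals $(1-2u^2)/(1+2u^2)$, $u/(2-u)$ and 1. Each is at least $1/3$, so $u^{1/3}\beta(u)$ is nonincreasing. Now (11) follows from $1-h\ge1/2$, $(1-\eta)^{1/3}\le1-\eta/3$ and $(1+\eta)^{1/3}\ge1+\eta/4$. □

Write $\tau_p=\tau_p(r_p)$. In case (a), Lemma 2 shows that $\tau_p\to\infty$ and $\tau_p=O(\ell)$. In case (b), the last line of (8) shows that $\tau_p\to s$.

**LEMMA 3.** *Let $\delta$ be $v$-minimax for a positive function $v$. Let $X$ have mean 0, let $I$ be uniform on $\{1,\dots,p\}$ and independent of $X$, and put $(Z,W)=(X_I,\delta_I(X))$. Then $EW^2=\bar R(\delta)$, and for all $t,c,K>0$,*

$$E\big[\Lambda_t(Z)\min\{(W-t)^2,K\}\big]\le1+\frac{p^{1+c}v(0)}{n(t)v(t)}+2Kp^{-c/2}. \tag{12}$$

PROOF. The first assertion is immediate. Put $\varepsilon=p^{-1-c}n(t)$ and $G=(1-\varepsilon)N(0,1)+\varepsilon N(t,1)$. Let $A_i$ be the expectation of $(\delta_i-t)^2$ when $X_i\sim N(t,1)$ and the other coordinates are independent with law $G$. Average (2) over independent $\theta_j$, equal to $t$ with probability $\varepsilon$ and to 0 otherwise. Using $R_i\ge0$ when $\theta_i=0$, we obtain

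$$p^{-1}\sum A_i\le1+\frac{v(0)}{\varepsilon v(t)}.$$

It remains to show that the total variation distance between $G^{p-1}$ and $N(0,1)^{p-1}$ is at most $2p^{-c/2}$.

Let $H^2=E_0\big(\{1+\varepsilon(\Lambda_t-1)\}^{1/2}-1\big)^2$ and $u=t/\lambda$. We use $((1+y)^{1/2}-1)^2\le\min(y^2,|y|)$ for $y\ge-1$. If $u\le1/2$, then $H^2\le\varepsilon^2e^{t^2}=p^{-1-2c}$. If $u\ge1$, then $H^2\le2\varepsilon=2p^{-1-c}$. If $1/2<u<1$, splitting the integral at $\lambda$ gives

$$H^2\le\varepsilon^2+\varepsilon^2e^{t^2}\Phi(\lambda-2t)+\varepsilon\Phi(t-\lambda)\le\varepsilon^2+\varepsilon^2p^{1-2h(u)}+\varepsilon p^{-h(u)}\le3p^{-1-c}.$$

Squared Hellinger distance is subadditive over products. The total variation distance is therefore at most $(pH^2)^{1/2}\le2p^{-c/2}$. □

PROOF OF THE LOWER BOUNDS IN THEOREM 2. (a) Fix $\eta\in(0,1)$. Take $t=(1+\eta)\tau_p$, $c=\eta/16$ and $K=16$. By (11), the right side of (12) is at most 2 for large $p$. Under the probability with density $\Lambda_t(Z)$, the event $\{|W-t|\ge4\}$ then has probability at most $1/8$, while $\{Z\le t\}$ has probability $1/2$. On the latter event $\Lambda_t(Z)\le e^{t^2/2}$. Hence, for large $p$, every estimator satisfying (2) has

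$$\bar R(\delta)\ge\tfrac38(t-4)^2e^{-t^2/2}.$$

Since $\eta$ is arbitrary, $\log\rho_p(r_p)\ge-(1+o(1))\tau_p^2/2$.

(b) Choose a subsequence, and estimators satisfying (2), along which $\bar R$ tends to $\rho=\liminf\rho_p(r_p)$. The pairs in Lemma 3 have bounded second moments. A further subsequence therefore converges in law to a pair $(Z,W)$ with $Z\sim N(0,1)$ and $EW^2\le\rho$.

Fix $t>s$. For some $\eta\in(0,1)$ we have $t\ge(1+\eta)\tau_p$ eventually. With $c=\eta/16$, the right side of (12) tends to 1. The integrand on the left is continuous and nonnegative, so the bound 1 passes to the limit. Letting $K\to\infty$ gives $E[\Lambda_t(Z)(W-t)^2]\le1$.

By Jensen's inequality, $d(z)=E(W\mid Z=z)$ has $R^*(0,d)\le\rho$ and $R^*(t,d)\le1$ for $t>s$. Fatou's lemma covers $t=s$. Thus $\rho\ge\kappa(s)$.

(c) Let $\delta$ be $v$-minimax for all nondecreasing $v$. Letting $r\to\infty$ in (7) gives $R_i(t\mathbf e_i,\delta)\le1$ for $t>0$, and hence for $t=0$. The rule $d(z)=E_0(\delta_i\mid X_i=z)$ satisfies $R^*(t,d)\le R_i(t\mathbf e_i,\delta)$. So $R_i(0,\delta)\ge\kappa(0)$ for every $i$. The stated bounds on $\kappa$ follow from Lemma 1. □

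## 4. Attaining the bound

*Motivation for the construction.* We apply a good one-dimensional rule to $x_i$ when the other observations look like a sample from $N(0,1)$. If few means are far from zero, the gain on the rest pays for their excess risk. If many are, the rule is almost never used. This leaves a very small violation of (2), which is removed by mixing in a translate of $\delta^\uparrow$.

Let $a>0$, $\sigma\ge0$ and $B\ge1$. Say that a rule $d$ has *type* $(a,\sigma,B)$ if its excess risk $f(t)=R^*(t,d)-1$ satisfies

$$f\le0\ \text{ on }[\sigma,\infty),\qquad f\le-a\ \text{ on }[-a,a],\qquad f(t)\le B\,P_t(|Z|\le B)\ \text{ for all }t. \tag{13}$$

**LEMMA 4.** (i) *Given $s\ge0$ and $0<\varepsilon<1/2$, there is a rule of some type $(a,\sigma,B)$ with $R^*(0,d)<\kappa(s)+\varepsilon$. It can be chosen with $\sigma<s$ if $s>0$, and with $\sigma=0$ if $s=0$.*

(ii) *Given $0<\eta<1$, for every sufficiently large $\sigma$ there is a rule of type $(\frac12,\sigma,9\sigma^2)$ with $R^*(0,d)\le2\sigma^2e^{-(1-\eta)^2\sigma^2/2}$.*

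PROOF. Both parts use the following observation. If $z<\sigma\le t$, replacing the estimate $z$ by $\sigma$ lowers the squared error by at least $(\sigma-z)^2$. Doing this on a subset of $(-\infty,\sigma)$ containing $(\sigma-2,\sigma-1)$ therefore lowers the risk at $t$ by at least $\phi(t-\sigma+2)$.

(i) Choose $d_0$ satisfying the constraint in (9), with $R^*(0,d_0)<\kappa(s)+\varepsilon$. By dominated convergence, a risk function is continuous on any closed interval at whose endpoints it is finite. If $s>0$, put $d_1(z)=d_0(z+\zeta)-\zeta$ and $\sigma=s-\zeta$, with $\zeta>0$ small. If $s=0$, put $d_1=d_0$ and $\sigma=0$. In both cases $R^*(0,d_1)<\kappa(s)+\varepsilon$ and $R^*(t,d_1)\le1$ for $t\ge\sigma$.

For small $\alpha>0$ the rule $d_2(z)=(1-\alpha)d_1(z)+\alpha\max(z,\sigma)$ keeps the strict bound at 0. By convexity,

$$R^*(t,d_2)\le1-\alpha\phi(t-\sigma+2)\le1-\alpha\phi(t+2),\qquad t\ge\sigma.$$

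Let $d(z)=d_2(z)$ for $z\ge-K$, and $d(z)=z$ otherwise. This raises the risk at $t\ge0$ by at most $\int_{t+K}^\infty z^2\phi(z)\,dz$. As $K\to\infty$ the integral is $o(\phi(t+2))$ uniformly in $t\ge0$. So for large $K$ the bound at 0 and the first condition in (13) hold.

For $t\le0$ and $z\ge-K$ we have $\Lambda_t(z)\le e^{K|t|-t^2/2}$. By dominated convergence $f$ is thus continuous at 0 from the left, as well as from the right. Since $f(0)<0$ by Lemma 1, the second condition holds for some $a>0$. Also, for $t\le0$,

$$f(t)\le2(1+t^2)e^{K|t|-t^2/2},\qquad P_t(|Z|\le K+2)\ge\phi(K+2)\,e^{(K+1)|t|-t^2/2}.$$

As $f$ is bounded on $[0,\sigma]$, the third condition holds for some $B$.

(ii) Put $\sigma'=(1-\eta)\sigma$ and

$$d(z)=\begin{cases}z,&z<-\sigma',\\ 0,&|z|\le\sigma',\\ \max(z,\sigma),&z>\sigma'.\end{cases}$$

For large $\sigma$ and all $y\ge0$,

$$f(\sigma+y)\le(\sigma+y)^2e^{-(y+\eta\sigma)^2/2}-\phi(y+2)\le0.$$

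As $\sigma\to\infty$, $R^*(t,d)\to t^2$ uniformly on $|t|\le1/2$. This gives the second condition.

Next, $f(t)\le(\sigma+|t|)^2P_t(|Z|\le\sigma)$, which gives the third condition for $|t|\le2\sigma$. For $|t|>2\sigma$, shifting the interval one unit toward $t$ gives

$$P_t(|Z|\le\sigma)\le e^{(1-|t|)/2}P_t(|Z|\le\sigma+1),$$

and the third condition again follows for large $\sigma$. Finally, for large $\sigma$,

$$R^*(0,d)\le E_0[\sigma^2+Z^2;\ |Z|>\sigma']\le2\sigma^2e^{-\sigma'^2/2}.\qquad\square$$

**LEMMA 5.** *Fix $a>0$ and $0<c<1/4$. The following holds for all $p\ge p_0(a,c)$. If $d$ has type $(a,\sigma,B)$ with $B\le p^c$, there is an estimator $\delta$ with*

$$\bar R(\delta)\le R^*(0,d)+\exp(-p^{c/4})$$

*which is $v$-minimax for every nondecreasing $v$ satisfying*

$$n(t)v(t)\le p^{1-3c}\,v(-1/\ell)\qquad\text{for }a<t<\sigma. \tag{14}$$

PROOF. All inequalities below are asserted for $p$ large, depending only on $a$ and $c$. Put $\omega=\exp(-p^{c/3})$, $Q=[-p,p]^p$ and $q(t)=P_t(|Z|\le p)$. Let $\tilde P_\theta$ and $\tilde E_\theta$ refer to the law of $X$ conditioned on $Q$. Under this law the coordinates remain independent.

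*Step 1: the test.* For $1\le m\le M=\lceil\lambda\ell\rceil$ put

$$t_m=m/\ell,\quad t_m'=\min(t_m,\lambda),\quad y_m=\min(2t_m,\lambda),\quad V_m=pe^{-y_m^2/2},\quad z_m=p^{c/2}V_m^{1/2}.$$

Then $V_m\ge1$. Checking the three cases in (10) gives

$$n(t_m)\,e^{-(y_m-t_m')^2/2}=V_m^{1/2}. \tag{15}$$

Let $C_m(x)=\#\{j:|x_j|>y_m\}$ and $\mu_m=E_0C_m$, so that $\mu_m\le V_m$. Define

$$\chi(x)=\min_m2^{-(C_m(x)-\mu_m-z_m)^+}.$$

Define $\chi_i$ in the same way, with the same constants but with $x_i$ omitted from the counts. Each count changes by at most one, so

$$\chi\le\chi_i\le\min(1,2\chi). \tag{16}$$

Bernstein's inequality gives

$$P_0(C_m>\mu_m+z_m)\le\exp\Big\{-\frac{z_m^2}{2(V_m+z_m/3)}\Big\}\le\exp(-\tfrac38p^{c/2}).$$

Therefore

$$P_0(\chi=1,\ X\in Q)\ge1-\omega. \tag{17}$$

Call $\theta$ *visible* if, for some $m$, more than $p^cn(t_m)$ of its coordinates satisfy $|\theta_i|\ge t_m$. We claim that

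$$\tilde E_\theta\chi\le\omega\qquad\text{for every visible }\theta. \tag{18}$$

Fix such $\theta$ and $m$, and let $\pi(t)=P_t(|Z|>y_m)$. Then

$$\pi(t_m')-\pi(0)=\int_0^{t_m'}\phi(y_m-t)(1-e^{-2y_mt})\,dt\ge\ell^{-4}e^{-(y_m-t_m')^2/2}.$$

For the inequality, restrict the integral to $[t_m'-1/(2\ell),\,t_m']$ and use $1/\ell\le t_m'\le y_m\le\lambda$.

The conditional probability $P_t(|Z|>y_m\mid|Z|\le p)$ is nondecreasing in $|t|$, because $|Z|$ has monotone likelihood ratio in $|t|$. For $|t|\le\lambda$ it differs from $\pi(t)$ by at most $1-q(t)\le e^{-p}$. With (15) this yields

$$\tilde E_\theta C_m\ge\mu_m+\ell^{-4}p^cV_m^{1/2}-pe^{-p}\ge\mu_m+4z_m.$$

A sum $C$ of independent indicators with mean $\mu\ge b\ge0$ satisfies $P(C\le b)\le\exp\{-(\mu-b)^2/(2\mu)\}$, and this bound decreases in $\mu$. Hence

$$\tilde P_\theta(C_m\le\mu_m+2z_m)\le\exp\Big\{-\frac{2z_m^2}{V_m+4z_m}\Big\}\le\exp(-\tfrac25p^{c/2}).$$

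Outside this event $\chi\le2^{-z_m}\le2^{-p^{c/2}}$. This proves (18).

*Step 2: an estimator which nearly satisfies (2).* Put

$$\psi_i(x)=\chi_i(x)\,1_{\{|x_j|\le p\text{ for all }j\ne i\}},\qquad\delta_i^*(x)=\psi_i(x)\,d(x_i)+(1-\psi_i(x))\,x_i.$$

Let $g=f/q$. Since $\psi_i$ does not depend on $x_i$, convexity gives

$$R_i(\theta,\delta^*)-1\le f(\theta_i)E_\theta\psi_i=P_\theta(Q)\,g(\theta_i)\,\tilde E_\theta\chi_i. \tag{19}$$

By (13), $g\le p^c$ everywhere, $g\le0$ on $[\sigma,\infty)$, and $g\le-a$ on $[-a,a]$. Since $-1\le f(0)<0$, it follows from (16), (17) and (19) that

$$\bar R(\delta^*)\le R^*(0,d)+\omega. \tag{20}$$

Let $v$ be nondecreasing and satisfy (14). We claim that for all $\theta$,

$$\sum v(\theta_i)\big(R_i(\theta,\delta^*)-1\big)\le2p^c\omega\,P_\theta(Q)\sum v(\theta_i). \tag{21}$$

For visible $\theta$ this follows from (16), (18) and (19).

Suppose $\theta$ is not visible. Write $v_-=v(-1/\ell)$, and note that $1/\ell<a$. At most $p^{1/2+c}$ coordinates have $|\theta_i|\ge1/\ell$. Thus at least $p/2$ coordinates have both $g(\theta_i)\le-a$ and $v(\theta_i)\ge v_-$. Moreover

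$$\sum_{\theta_i<-a}v(\theta_i)\le p^{1/2+c}v_-.$$

The function $h$ is Lipschitz with constant 1. So $n(t)\ge e^{-1/\lambda}n(t_m)\ge n(t_m)/2$ on $[t_m,t_{m+1})$ for $m<M$, while $n(t)=n(t_M)=1$ on $[t_M,\infty)$. The $m$th of these intervals contains at most $p^cn(t_m)$ coordinates of $\theta$. By (14),

$$\sum_{a<\theta_i<\sigma}v(\theta_i)\le p^{1-3c}v_-\sum_{\theta_i\ge t_1}\frac1{n(\theta_i)}\le2Mp^{1-2c}v_-.$$

Every remaining coordinate has $g(\theta_i)\le0$. Using both sides of (16), we obtain

$$\sum v(\theta_i)g(\theta_i)\tilde E_\theta\chi_i\le v_-\,\tilde E_\theta\chi\,\Big[-\frac{ap}2+2p^{1/2+2c}+4Mp^{1-c}\Big]\le0.$$

Together with (19), this proves (21).

*Step 3: removing the error.* Let $\mathbf 1=(1,\dots,1)$ and $\delta^\circ(x)=\delta^\uparrow(x-2p\mathbf 1)+2p\mathbf 1$. For $x\in Q$, the vector $x-2p\mathbf 1$ has $N=p$ and $S\le9p^3$. Theorem 1 therefore gives, for all $\theta$,

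$$\sum v(\theta_i)\big(R_i(\theta,\delta^\circ)-1\big)\le-p^{-3}P_\theta(Q)\sum v(\theta_i). \tag{22}$$

Put $\alpha=2p^4\omega<1$ and $\delta=(1-\alpha)\delta^*+\alpha\delta^\circ$. This estimator does not depend on $v$. It satisfies (2) by convexity, (21) and (22). Since $\bar R(\delta^\circ)\le1$, (20) gives

$$\bar R(\delta)\le R^*(0,d)+\omega+\alpha\le R^*(0,d)+\exp(-p^{c/4}).\qquad\square$$

PROOF OF THE UPPER BOUNDS IN THEOREM 2. (a) Fix $\eta\in(0,1)$ and put $c=\eta/24$. Take the rule of Lemma 4(ii) with $\sigma=(1-\eta)\tau_p$. Since $\tau_p=O(\ell)$, we have $9\sigma^2\le p^c$ eventually. Since $v(-1/\ell)=e^{-r_p/\ell}\to1$, (11) implies (14) for large $p$. Lemma 5 gives

$$\rho_p(r_p)\le2\tau_p^2\exp\{-(1-\eta)^4\tau_p^2/2\}+\exp(-p^{c/4}).$$

The second term is negligible compared with the first. As $\eta$ is arbitrary, (a) follows.

(b), for $s>0$. Take the rule of Lemma 4(i). As $\sigma<s$, there is an $\eta\in(0,1)$ with $\sigma\le(1-\eta)\tau_p$ eventually. Here $v(-1/\ell)\to e^{-1/(2s)}>0$, so (11) again implies (14) with $c=\eta/24$. Thus $\limsup\rho_p(r_p)\le\kappa(s)+\varepsilon$, and $\varepsilon$ is arbitrary.

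(c), and (b) for $s=0$. Take the rule of Lemma 4(i) with $s=\sigma=0$, and take $c=1/8$. Condition (14) is now vacuous, so the estimator of Lemma 5 is $v$-minimax for every nondecreasing $v$. Hence $\limsup\rho_p^\uparrow\le\kappa(0)$. Since $\rho_p(r_p)\le\rho_p^\uparrow$, the proof is complete. □

## 5. Concluding remarks

In Brown's first example the critical dimension is 2 for every $r>0$, so admissibility does not distinguish among these losses. The attainable improvement does. For large $p$ almost all of the risk at the origin can be removed when $r$ is fixed or grows more slowly than $\log p$, and a positive fraction must remain once $r$ is of order $\log p$. When $r/\log p\to\infty$, knowing the weight exactly is asymptotically worth no more than knowing that it is nondecreasing.

The estimators of Section 4 serve to show that the lower bounds are sharp. They require very large $p$ and are tuned to one point, whereas (3) has the same risk at all points with equal coordinates. The estimator (4) is available for every $p\ge3$. In the limit it saves one half of the risk at the origin, and no estimator with the same guarantee can save more than $1-1/e$.

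We have not found a closed form for $\kappa(s)$. Theorem 2 also leaves out sequences $r_p\to0$, along which the least risk must pass to the exponentially small values of the unweighted problem.
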